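\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Tracking Influential Seed Sets in Dynamic Networks without Paying for Their Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known guarantees for tracking a set of $k$ influential seeds in a changing network come with costs that grow with $k$. We ask which streams of edge updates are really expensive, and whether a large $k$ makes them worse. Consider the independent cascade or the linear threshold model on a fixed set of $n$ vertices with at most $m$ edges at any time. Take $T$ online updates, chosen independently of the algorithm's randomness, that raise edge probabilities by a total of $\Delta_+$ and lower them by a total of $\Delta_-$. We maintain a seed set that is $(1-1/e-\epsilon)$-optimal with high probability, in expected total time
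\[
T+(n+m)\bigl(1+\min\{\Delta_+,\Delta_-\}/k\bigr),
\]
up to factors polynomial in $\log n$ and $1/\epsilon$. For fixed $\epsilon$, a stream that moves in only one direction is thus processed in nearly linear total time for every $k$. For increasing streams this removes a factor $k$ from the best known bound. For decreasing streams we know of no earlier bound of this kind. On general streams our bound improves as $k$ grows. The main tool is a weighted norm of the vertex degrees in a sample of RR sets. It yields seed sets that, with constant probability for fixed $\epsilon$, stay good until an upper bound on the optimum has dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A company that promotes a product on a social network wants $k$ users who together trigger a large cascade. This is the influence maximization (IM) problem~\cite{kempe}. The ties between users keep changing: interactions strengthen them, while neglect or moderation weakens them. A platform that answers IM queries should therefore keep a good seed set available without starting over after each change.

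Yang~\textit{et~al.}~\cite{yang18} do so by maintaining random reverse reachable (RR) sets. They control the sample size by the signal $\D^*$, the largest number of RR sets that share a vertex. Their guarantee for all $k\le k_{max}$ uses a sample whose generation cost is $O(k_{max}(n+m)\epsilon^{-2}\log n)$. Their implementation drops the factor $k_{max}$, and the guarantee with it, by keeping $\D^*=\Theta(\epsilon^{-2}\log n)$. They leave the efficient treatment of large $k$ open. Later, Peng~\cite{peng} obtained amortized time $k\cdot\mathrm{poly}(\log n,1/\epsilon)$ for networks that only grow. He also showed that unrestricted streams require amortized time $n^{1-o(1)}$ under the Strong Exponential Time Hypothesis (SETH).

These results suggest two sources of cost: large seed sets and weakening ties. In the model of~\cite{yang18}, every update has a sign and an amount, so one can ask a finer question. \emph{How does the cost of tracking depend on the signs and amounts of the updates, and on $k$?}

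We show that neither source is expensive by itself. Suppose that the vertex set is fixed and that the stream does not depend on our random choices. Let $\Delta_+$ and $\Delta_-$ be the total amounts of its increases and decreases. Under both the independent cascade (IC) and the linear threshold (LT) model, we maintain a $(1-1/e-\epsilon)$-optimal seed set over $T$ updates in expected time
\begin{equation}\label{eq:main}
\tO\Bigl(\frac{T+n+m}{\epsilon^{8}}+\frac{n+m}{\epsilon^{10}}\cdot\frac{\min\{\Delta_+,\Delta_-\}}{k}\Bigr).
\end{equation}
Here $\tO$ hides powers of $\log(n/(\epsilon\delta))$, and $\delta$ is the failure probability at any given time. For fixed $\epsilon$, this has three consequences.
\begin{itemize}
\item Decreasing streams, including edge deletions, take nearly linear total time for every $k$. This is the main technical result.
\item Increasing streams take nearly linear total time, without the factor $k$ of~\cite{peng}.
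\item Arbitrary streams take $\tO((n+m)/k)$ amortized time per update after nearly linear preprocessing, and less if the amounts in one direction are small.
\end{itemize}
We also maintain a constant-factor estimate of the optimum, readable in $O(1)$ time. This is the quantity that a signal for the sample size has to supply. By the lower bound of~\cite{peng}, the second term of~\eqref{eq:main} cannot simply be deleted under SETH. We do not prove that its dependence on $k$ is optimal. The results are theoretical, and we have not optimized the powers of $\epsilon$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:sample} builds a compact sample. Sections~\ref{sec:inc}, \ref{sec:dec} and~\ref{sec:gen} treat increasing, decreasing and arbitrary streams. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Influence Maximization in Static Networks}
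Kempe~\textit{et~al.}~\cite{kempe} proved that influence is submodular under both models. The RR set algorithms of Borgs~\textit{et~al.}~\cite{borgs} and Tang~\textit{et~al.}~\cite{tang} run in time $\tO(k(n+m)/\epsilon^2)$. Zhang~\cite{zhang} and Seddighin~\cite{seddighin} recently removed the factor $k$ by capping reverse searches. In particular, Zhang reserves $O(\epsilon k)$ seeds for vertices drawn in proportion to their search cost. Section~\ref{sec:sample} adapts that idea to a stream. Rerunning these algorithms costs nearly linear time \emph{per update}.

\subsection{Tracking Seed Sets}
Ohsaka~\textit{et~al.}~\cite{ohsaka} and Yang~\textit{et~al.}~\cite{yang17,yang18} repair RR sets after each update. In~\cite{ohsaka,yang18}, a query then runs the greedy algorithm on the sample. The closest theoretical work is~\cite{peng}, which also allows vertex insertions. The greedy rule in Section~\ref{sec:inc} is essentially the one used there. In dynamic submodular maximization~\cite{lattanzi}, candidates come and go but the objective is fixed. Here the objective itself changes.

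\subsection{Robust Solutions under Deletions}
Spreading out a fractional solution so that it rarely needs recomputing is a successful idea in decremental matching. It appears as congestion balancing~\cite{bgs} and as entropy regularization~\cite{jjst,cst}. Multiplicative weights also maintain packing and covering programs under monotone updates~\cite{bks}. Section~\ref{sec:dec} applies this principle to a dual of maximum coverage. Its descent step is modeled on that of Awerbuch and Khandekar~\cite{ak}.

\section{Preliminaries}\label{sec:pre}

Table~\ref{tab:notation} collects the main notation.

\begin{table}[t]
\centering
\begin{tabular}{|c|p{56mm}|}
\hline
Notation & Description\\ \hline
$N$, $\alpha$ & $N=n+m$ and $\alpha=1-1/e$\\ \hline
$I_t(S)$ & Influence of $S$ after $t$ updates\\ \hline
$\OPT_t(j)$ & $\max_{|S|\le j}I_t(S)$; also $\OPT_t=\OPT_t(k)$\\ \hline
$\D(S)$ & Number of sampled RR sets that meet $S$\\ \hline
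$h$, $\kappa$ & $h=\lfloor\epsilon k\rfloor$ and $\kappa=k-h$\\ \hline
$L$ & $\lceil C\ln(n/(\epsilon\delta))\rceil$, for a large constant $C$\\ \hline
$x(A)$ & $\sum_{v\in A}x_v$\\ \hline
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\subsection{Models and Update Streams}
Let $V$ be a fixed set of $n\ge2$ vertices, and let $1\le k\le n$. Each directed edge $(u,v)$ has a probability $p_{uv}$. Under IC, the edges are live independently with these probabilities. Under LT, $\sum_u p_{uv}\le1$, and each vertex $v$ independently has at most one live in-edge, which is $(u,v)$ with probability $p_{uv}$. The influence $I(S)$ is the expected number of vertices reachable from $S$ along live edges. Submodularity gives
\begin{equation}\label{eq:budget}
\OPT(j)\ge (j/l)\,\OPT(l)\qquad(1\le j\le l).
\end{equation}

An \emph{increase} or a \emph{decrease} of \emph{amount} $\Delta$ changes one $p_{uv}$ by $\pm\Delta$ and leaves a valid network. Edge insertions and deletions are special cases. We assume a known bound $m$ on the number of edges of positive probability in any snapshot.

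Under LT we also allow the updates of~\cite{yang18}. There $p_{uv}=w_{uv}/W_v$, where $W_v$ is the sum of a self-weight and the in-edge weights of $v$. A \emph{reweighting} changes one $w_{uv}$, and so changes $W_v$ to some $W'_v$. We define its amount as $|W'_v-W_v|/\max\{W_v,W'_v\}$, which bounds the total variation distance between the old and new choice of $v$. Since a reweighting moves probabilities in both directions, its amount counts toward both $\Delta_+$ and $\Delta_-$.

The stream is \emph{oblivious}: it is fixed in advance and revealed one update at a time. Real arithmetic, powers and uniform random draws have unit cost. We assume $\epsilon\le1/100$, except in Theorem~\ref{th:main} and its corollary. ``With high probability'' (w.h.p.) means with failure probability at most $(nL/\epsilon)^{O(1)}e^{-L}$, which is below $\delta$ when $C$ is large enough.

\subsection{Polls on a Monotone Stream}\label{sec:polls}
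A \emph{poll} picks a uniform root and random live edges. Its RR set $R$ consists of the vertices that reach the root, and $I(S)=n\Pr\{R\cap S\ne\emptyset\}$~\cite{borgs}.

A \emph{short monotone stream} starts from a network with at most $m$ edges and has at most $N$ updates, either all increases or all decreases. On such a stream, a poll keeps its root and a family of independent uniform labels in $[0,1)$.
\begin{itemize}
\item Under IC, every edge has a label, and it is live while its label is below its probability.
\item Under LT, every vertex $v$ has a label. Its in-edges initially own consecutive intervals of lengths $p_{uv}$, starting at $0$. An increase gives the edge the next unowned interval of length $\Delta$, and a decrease shortens its interval. The edge that owns the label is live.
\end{itemize}
The resulting set $R(t)$ is a random RR set of snapshot $t$, and it is monotone in $t$. Labels are generated on first use and stored in search trees. The stored labels affected by an update can then be listed in logarithmic time each.

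\subsection{Three Tools}
The first fact follows from $1-(1-a)^j\ge1-e^{-ja}\ge\alpha\min\{1,ja\}$. The second is a Chernoff bound.

\begin{fact}\label{f:round}
If $S$ consists of $j$ independent draws from a distribution $\pi$ on $V$, then $S$ meets a given set $A$ with probability at least $\alpha\min\{1,j\pi(A)\}$. Hence, for a random set $A$ and any $x\ge0$ with $x(V)\le j$,
\[
\alpha\,E[\min\{1,x(A)\}]\le\max_{|S|\le j}\Pr\{A\cap S\ne\emptyset\}.
\]
\end{fact}

\begin{fact}\label{f:chernoff}
For $M$ independent polls, a fixed $S$ and $\Gamma>0$,
\begin{equation}\label{eq:acc}
\bigl|\tfrac nM\D(S)-I(S)\bigr|\le\epsilon\max\{I(S),\Gamma\}
\end{equation}
fails with probability at most $2\exp(-\epsilon^2M\Gamma/(3n))$.
\end{fact}

\begin{fact}[\cite{bpw}]\label{f:reach}
In a directed graph with $s$ vertices and edges in total, reachability from a fixed source can be maintained under an oblivious sequence of edge deletions in expected total time $O(s\log^4s)$, with constant query time.
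\end{fact}

\section{A Sample of Nearly Linear Size}\label{sec:sample}

Fix a short monotone stream. Choosing $k$ seeds calls for about $nkL/(\epsilon^2\OPT)$ polls, whose RR sets may be too large to write down. As in~\cite{zhang}, a few random seeds take care of the large ones.

The \emph{items} are the vertices and edges, numbered in order of first appearance. There are at most $2N$ of them, and an edge remains an item when its probability drops to zero. A vertex owns itself and its in-edges. Let $\vol_t(R)$ be the number of items that have appeared by time $t$ and are owned by vertices of $R$. Draw $h$ independent uniform numbers from $\{1,\dots,2N\}$. Let $Z_t$ be the set of owners of the drawn items that have appeared by time $t$.

The \emph{sample at scale} $\Gamma\in[k/2,n]$ has $M=\lceil6nkL/(\epsilon^2\Gamma)\rceil$ independent polls $R_i(t)$. Put $\theta=4NL/(\epsilon k)$ and
\[
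A_i(t)=\begin{cases}R_i(t)&\text{if }\vol_t(R_i(t))\le\theta,\\ V&\text{otherwise.}\end{cases}
\]
In the second case the poll is \emph{large}, and $A_i(t)$ is stored as a flag. The sets $A_i(t)$ are monotone in the same direction as the stream. Define
\[
f_t(S)=\tfrac nM\,\bigl|\{i:A_i(t)\cap S\ne\emptyset\}\bigr|.
\]
The \emph{size} of the sample is $\sum_i\min\{\vol_t(R_i(t)),\theta\}$. By stopping each search once its volume exceeds $\theta$, we compute all $A_i(t)$ in time nearly linear in the size.

\begin{lemma}\label{l:sample}
W.h.p., for all $t$ and all $S$ with $|S|\le\kappa$:

(a) $f_t(S)\ge(1-\epsilon)I_t(S)-\epsilon\Gamma$;

(b) $I_t(S\cup Z_t)\ge(1-\epsilon)f_t(S)-\epsilon\Gamma$;

(c) if $\OPT_t\le2\Gamma$, the size is at most $B=100NL^2/\epsilon^3$.
\end{lemma}

\section{Tracking under Increases}\label{sec:inc}

Under increases a seed set never loses influence, so it suffices to find one seed set for each approximate value of the optimum. For every scale $\Gamma=k(1+\epsilon)^j\le n$ with $j\ge0$, put $\tau=(1-3\epsilon)\Gamma$ and start with $S=\emptyset$. Initially and after each update, do the following.
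\begin{enumerate}
\item Extend the sets $A_i(t)$. Discard the scale as soon as the size exceeds $B$.
\item While $f_t(S)<\alpha\tau$ and some vertex has marginal gain at least $(\tau-f_t(S))/\kappa$, add that vertex to $S$.
\item If $f_t(S)\ge\alpha\tau$, record $S\cup Z_t$ and \emph{finish} the scale.
\end{enumerate}
The answer $S_t$ is the set recorded at the largest finished scale $\Gamma$, together with the value $\Lambda_t=(\alpha-4\epsilon)\Gamma$.

\begin{theorem}\label{th:inc}
On an oblivious short increasing stream, the algorithm takes time $\tO(N/\epsilon^4)$. W.h.p., at all times $|S_t|\le k$ and $I_t(S_t)\ge\Lambda_t\ge(\alpha-5\epsilon)\OPT_t$.
\end{theorem}

\section{Tracking under Decreases}\label{sec:dec}

Decreases can ruin the current seeds many times without changing the optimum. Take $k=1$ and $n/2$ disjoint edges of probability one. If we choose the seed deterministically, the stream can always delete its edge next. A uniformly random tail, however, has a good chance of lasting until half of the edges are gone. We need a counterpart of this choice for many seeds with overlapping audiences.

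\subsection{A Weighted Degree Signal}
Let $A=(A_1,\dots,A_M)$ be nonempty subsets of $V$, and put
\[
q=\Bigl\lceil\frac L\epsilon\Bigr\rceil,\quad\eta=\frac\epsilon L,\quad\gamma=\frac{\epsilon}{4q},\quad\rho=\frac{\epsilon\eta}{q}.
\]
Give $A_i$ a weight $y_i=e^{-z_i}$. We call $z$ \emph{admissible} if every $z_i$ is a multiple of $\gamma$ in $[0,L]$. The \emph{weighted degree} of $v$ is $g_v=\sum_{i:v\in A_i}y_i$, and our signal is
\[
\Phi_A(z)=\sum_i(1-y_i+\eta z_i)+\kappa\|g\|_q .
\]
At $z=0$ this is $\kappa$ times the maximum degree, up to a factor $e^\epsilon$, so it extends the signal $\D^*$ of~\cite{yang18}. The weights discount sets that many good candidates share. For fixed $z$, the signal cannot increase when the sets shrink.

The gradient of the norm gives a fractional seed set
\[
x_v=\kappa\,(g_v/\|g\|_q)^{q-1}.
\]
By H\"older's inequality, $x(V)\le\kappa n^{1/q}\le e^\epsilon\kappa$. Put
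\[
a_i=y_i+\eta,\qquad b_i=y_i\,x(A_i),
\]
so that $\partial\Phi_A/\partial z_i=a_i-b_i$. Index $i$ is \emph{overcovered} if $b_i>e^\epsilon a_i$. It is \emph{undercovered} if $b_i<e^{-\epsilon}a_i$ and $z_i>0$. Let $J_i=\max\{a_i,b_i\}$ in these two cases, and $J_i=0$ otherwise. We call $z$ \emph{settled} if $\sum_iJ_i\le\epsilon\eta\,\Phi_A(z)$.

A \emph{descent step} simultaneously adds $\gamma$ to $z_i$ for all overcovered $i$ and subtracts $\gamma$ for all undercovered $i$.

\begin{lemma}\label{l:descent}
Let $z$ be admissible.

(a) Every $S$ with $|S|\le\kappa$ meets at most $\Phi_A(z)$ of the $A_i$.

(b) If $z$ is not settled, a descent step keeps it admissible and multiplies $\Phi_A$ by at most $1-\gamma\epsilon^2\eta/4$.
\end{lemma}

The next lemma is the core of the method. Once $z$ is settled, no shrinking of the sets can do much harm to $x$ without also lowering the signal.

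\begin{lemma}\label{l:robust}
Let $z$ be admissible and settled for $A$, and let $x$ be computed from $A$ and $z$. If $A'_i\subseteq A_i$ for all $i$ and $\Phi_{A'}(z)\ge(1-\rho)\Phi_A(z)$, then
\[
\sum_i\min\{1,x(A'_i)\}\ge(1-8\epsilon)\,\Phi_A(z).
\]
\end{lemma}

\subsection{Algorithm}
The large sample is evaluated only when new seeds are needed. A much smaller sample, the \emph{monitor}, tells us when that is. No new items appear, so $Z_t=Z$ is fixed. Start with $\Gamma=n$ and $z=0$. A \emph{round} that begins at time $t$ runs as follows.
\begin{enumerate}
\item Compute $A(t)$ for the sample at scale $\Gamma$, reusing its stored labels. From the current $z$, take descent steps until it is settled. Set $U=\frac nM\Phi_{A(t)}(z)$.
\item If $U<\Gamma/2$, halve $\Gamma$, take a fresh sample at the new scale, reset $z=0$ and return to Step 1.
\item Form $S$ from $\kappa$ independent draws from $x/x(V)$.
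\item Draw a fresh monitor of $M'=\lceil3nL/(\epsilon^2\Gamma)\rceil$ complete RR sets, and maintain their count $\D(S\cup Z)$. As long as
\begin{equation}\label{eq:test}
\tfrac n{M'}\D(S\cup Z)\ge(\alpha-12\epsilon)U,
\end{equation}
report the seed set $S\cup Z$ and the value $\Lambda=(\alpha-14\epsilon)U$. When~\eqref{eq:test} fails, possibly at once, begin a new round.
\end{enumerate}
It matters that $z$ is carried over between rounds at the same scale. The stream and the descent then push the same quantity downward.

\begin{theorem}\label{th:dec}
On an oblivious short decreasing stream, the algorithm takes expected time $\tO(N/\epsilon^8)$ and changes its seed set $\tO(1/\epsilon^4)$ times. W.h.p., at all times its output satisfies $|S_t|\le k$ and $I_t(S_t)\ge\Lambda_t\ge(\alpha-18\epsilon)\OPT_t$.
\end{theorem}

\noindent\textbf{Remark.} Only the monitor is repaired after each update, and w.h.p.\ it has $\D^*=O(L/\epsilon^2)$. This is the order of the practical sample in~\cite{yang18}. A sample of that size therefore suffices, for every $k$, to decide \emph{when} to choose new seeds.

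\section{Tracking under Arbitrary Updates}\label{sec:gen}

\subsection{Algorithm}
We ignore the updates of one sign for a while, and compensate by seeding a few of their heads at random. Put $\beta=\epsilon^2k/(2L)$. The stream is cut into \emph{epochs}, each of which starts with two copies of the current network.

The increasing copy applies only increases, and the decreasing copy only decreases. A copy applies as much of the amount as keeps it valid. It ignores all other updates, including reweightings. A copy \emph{expires} when its total ignored amount exceeds $\beta$. A new epoch starts as soon as both copies have expired or $N$ updates have passed.

On each unexpired copy we run the algorithm of Theorem~\ref{th:inc} or~\ref{th:dec} with budget $k-h$ in place of $k$. The copy also draws $h$ independent uniform points in $[0,\beta]$. Its ignored updates occupy consecutive subintervals, whose lengths are their amounts. If the interval of an update to $(u,v)$ contains a point, then $v$ joins a set $Y$. Given the output $(S,\Lambda)$ of an unexpired copy, we report $S\cup Y$ and $(1-7\epsilon)\Lambda$.

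\subsection{Analysis}
Fix a time and an unexpired copy. Let $I'$ and $\OPT'$ refer to the copy, and $I$ and $\OPT$ to the true network. The two networks may give very different values to a particular seed set. Adding $Y$ removes this difference for all seed sets at once.

\begin{lemma}\label{l:drift}
W.h.p.\ over $Y$, every $S\subseteq V$ satisfies
\[
|I(S\cup Y)-I'(S\cup Y)|\le3\epsilon\,\OPT'(k).
\]
\end{lemma}

\begin{theorem}\label{th:main}
Let $\epsilon,\delta\in(0,1/2)$ and $1\le k\le n$. Consider an oblivious stream of $T$ updates to an IC or LT network with a fixed vertex set and at most $m$ edges at any time. In expected total time~\eqref{eq:main}, including preprocessing, one can maintain a set $S_t$ with $|S_t|\le k$ and a number $\Lambda_t$ such that for each $t$, with probability at least $1-\delta$,
\[
I_t(S_t)\ge\Lambda_t\ge(1-1/e-\epsilon)\OPT_t .
\]
The algorithm need not know $T$, $\Delta_+$ or $\Delta_-$.
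\end{theorem}

When $k$ is only given at query time, the cost is governed by a \emph{lower} limit on $k$, where~\cite{yang18} needs an upper limit.

\begin{corollary}\label{c:all}
In the setting of Theorem~\ref{th:main}, a query with any $k\in[k_{min},n]$ can be answered in $O(k)$ time with the same guarantee. The expected maintenance time is $O(\epsilon^{-1}\log n)$ times~\eqref{eq:main} evaluated at $k=k_{min}$. If $\Delta_+=0$ or $\Delta_-=0$, all $k\in[1,n]$ are served in expected time $\tO((T+n+m)/\epsilon^9)$.
\end{corollary}

\section{Conclusion}\label{sec:con}

On oblivious streams, a large seed budget need not make tracking more expensive, and neither do weakening ties. Beyond nearly linear time, our algorithm pays only for movement in both directions, at a rate of about $(n+m)/k$ per unit of probability. Two questions remain open: whether this rate is optimal when $k$ is polynomial in $n$, and whether the bound for decreasing streams holds when updates may depend on the reported seeds.

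\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{l:sample}.}
There are at most $(n+1)^k\le e^{kL}$ sets of size at most $k$. For each such set and each time, \eqref{eq:acc} fails with probability at most $2e^{-2kL}$. So w.h.p.\ it holds for all these sets at all times.

If $h=0$, then $\theta>2N$ and no poll is large. Otherwise $h\ge\epsilon k/2$, and a given large $R_i(t)$ misses $Z_t$ with probability at most $\exp(-h\theta/(2N))\le e^{-L}$. Since $M=O(nL/\epsilon^2)$, w.h.p.\ $Z_t$ meets every large $R_i(t)$ at all times. Then
\[
\tfrac nM\D(S)\le f_t(S)\le\tfrac nM\D(S\cup Z_t),
\]
and (a) and (b) follow from~\eqref{eq:acc}.

For (c), let $x_v=k\,\vol_t(\{v\})/(2N)$, so that $x(V)\le k$. As $\theta\ge2N/k$, we have $\min\{\vol_t(R),\theta\}\le\theta\min\{1,x(R)\}$. Apply Fact~\ref{f:round} to a uniformly chosen $R_i(t)$. The size is then at most
\[
\frac\theta\alpha\max_{|S|\le k}\D(S)\le\frac\theta\alpha\cdot2(1+\epsilon)\frac{M\Gamma}{n}\le B,
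\]
where we used $M\Gamma/n\le7kL/\epsilon^2$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:inc}.}
Assume that Lemma~\ref{l:sample} holds at every scale. Updates do not increase $\tau-f_t(S)$, and each added vertex multiplies it by at most $1-1/\kappa$. Hence at most $\kappa$ vertices are added before the scale finishes. By Lemma~\ref{l:sample}(b), a recorded set has influence at least
\[
(1-\epsilon)\alpha\tau-\epsilon\Gamma\ge(\alpha-4\epsilon)\Gamma,
\]
and it keeps this influence afterward.

Fix $t$ and let $\Gamma$ be the largest scale not exceeding $\OPT_t$. It exists because $k\le\OPT_t\le n$, and $\OPT_t<(1+\epsilon)\Gamma$. By Lemma~\ref{l:sample}(c) it has not been discarded. By~\eqref{eq:budget} and Lemma~\ref{l:sample}(a), some set $O$ with $|O|\le\kappa$ has
\[
f_t(O)\ge(1-\epsilon)^2\Gamma-\epsilon\Gamma\ge\tau.
\]
By submodularity, some vertex of $O$ has gain at least $(\tau-f_t(S))/\kappa$. Step 2 therefore cannot stall, and this scale has finished by time $t$. So $\Lambda_t\ge(\alpha-4\epsilon)\Gamma\ge(\alpha-5\epsilon)\OPT_t$.

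For the running time, keep a heap that stores, for each vertex, the number of uncovered polls that contain it and are not large. Large polls contribute equally to all vertices and need one counter. Each pair of a poll and a vertex enters and leaves these counts at most once. Each stored label makes an edge live at most once. A new edge $(u,v)$ is processed only in the polls that contain $v$ and are not large, and it raises their volumes. One scale thus costs $\tO(B+N)$, and there are $O(L/\epsilon)$ scales.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{l:descent}.}
(a) The number of sets met is at most $\sum_i(1-y_i)+\sum_{v\in S}g_v$, and $g_v\le\|g\|_q$.

(b) Only positive $z_i$ are lowered. If $z_i$ is raised, then $\eta<b_i\le2ny_i$. Its new value is therefore at most $\ln(2n/\eta)+\gamma\le L$, and admissibility is preserved.

Consider any point of the segment from the old $z$ to the new one, and mark its quantities with a tilde. Each $y_i$, $a_i$ and $g_v$, as well as $\|g\|_q$, is within a factor $e^{\pm\gamma}$ of its old value. So $\tilde b_i$ is within $e^{\pm(2q-1)\gamma}$ of $b_i$, and $\tilde b_i/\tilde a_i$ is within $e^{\pm2q\gamma}=e^{\pm\epsilon/2}$ of $b_i/a_i$. For overcovered $i$ this gives
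\[
\tilde b_i-\tilde a_i\ge(1-e^{-\epsilon/2})\tilde b_i\ge(1-e^{-\epsilon/2})e^{-\epsilon/2}b_i\ge\epsilon J_i/4.
\]
In the same way, $\tilde a_i-\tilde b_i\ge\epsilon J_i/4$ for undercovered $i$. Integrating along the segment, $\Phi_A$ falls by at least
\[
\frac{\gamma\epsilon}4\sum_iJ_i>\frac{\gamma\epsilon^2\eta}4\,\Phi_A(z).
\]
This proves (b).\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{l:robust}.}
Write $\Phi=\Phi_A(z)$, $s_i=x(A_i)$, $s'_i=x(A'_i)$ and $\lambda_i=y_i(s_i-s'_i)\ge0$. Let $g'\le g$ be the weighted degrees in $A'$. Then
\begin{align*}
\sum_vg_v^{q-1}(g_v-g'_v)&\le\|g\|_q^q-\|g'\|_q^q\\
&\le q\|g\|_q^{q-1}\bigl(\|g\|_q-\|g'\|_q\bigr).
\end{align*}
Multiplying by $\kappa/\|g\|_q^{q-1}$ gives
\begin{equation}\label{eq:loss}
\sum_i\lambda_i=\sum_vx_v(g_v-g'_v)\le q\rho\,\Phi=\epsilon\eta\,\Phi.
\end{equation}
Moreover $\sum_ib_i=\sum_vx_vg_v=\kappa\|g\|_q$. Hence $\Phi=\sum_i\phi_i$, where $\phi_i=1-y_i+\eta z_i+b_i$. Note that $\eta z_i\le\epsilon$. We claim that
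\begin{equation}\label{eq:elem}
e^{-4\epsilon}\phi_i\le\min\{1,s'_i\}+\frac{\lambda_i+3J_i}{\eta}.
\end{equation}

\emph{Case 1: $J_i>0$.} Here $J_i\ge\eta$ and $J_i\ge b_i$, so $\phi_i\le1+\epsilon+J_i\le3J_i/\eta$.

\emph{Case 2: $J_i=0$ and $z_i=0$.} Here $y_i=1$ and $\phi_i=s_i\le e^\epsilon(1+\eta)\le e^{2\epsilon}$. Thus
\[
e^{-4\epsilon}\phi_i\le\min\{1,s_i\}\le\min\{1,s'_i\}+\lambda_i.
\]

\emph{Case 3: $J_i=0$ and $z_i>0$.} Here $e^{-\epsilon}a_i\le b_i\le e^\epsilon a_i$. The upper bound gives
\[
\phi_i\le1-y_i+\epsilon+e^\epsilon(y_i+\eta)\le e^{3\epsilon}.
\]
The lower bound gives $s_i\ge e^{-\epsilon}$ and $b_i\ge e^{-\epsilon}\eta$. Therefore
\[
\min\{1,s'_i\}\ge e^{-\epsilon}\frac{s'_i}{s_i}=e^{-\epsilon}\Bigl(1-\frac{\lambda_i}{b_i}\Bigr)\ge e^{-\epsilon}-\frac{\lambda_i}{\eta}.
\]

This proves~\eqref{eq:elem}. Sum it over $i$, and use~\eqref{eq:loss} and the fact that $z$ is settled. We obtain $\sum_i\min\{1,s'_i\}\ge(e^{-4\epsilon}-4\epsilon)\Phi\ge(1-8\epsilon)\Phi$.\qed

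\medskip
\noindent\textbf{Proof of Theorem~\ref{th:dec}.}
Let $K=\lceil16L/(\epsilon\rho)\rceil=\tO(\epsilon^{-4})$. To bound the time on every execution, we let the algorithm give up as soon as one of the following happens:
\begin{itemize}
\item $\Gamma$ falls below $k/2$;
\item the size of the current sample exceeds $B$;
\item the total volume of a monitor exceeds $9NL/\epsilon^2$;
\item more than $K$ seed sets are needed at one scale.
\end{itemize}
We show below that w.h.p.\ it does not give up.

\emph{Time.} There are $O(\log n)$ scales. At one scale the signal starts at most at $2nM\le e^L$ and never increases. It is always at least $1$, by Lemma~\ref{l:descent}(a). Lemma~\ref{l:descent}(b) therefore allows at most $4L/(\gamma\epsilon^2\eta)=\tO(\epsilon^{-5})$ descent steps over all rounds of the scale. Each step, and each of the at most $K+1$ evaluations of $A(t)$, costs $\tO(B)$. Indeed, the large polls add a common term to all $g_v$ and share the value $x(V)$.

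For each monitor poll, take the reversed live edges inside its RR set. Add a new vertex with an edge from each member of $S\cup Z$ in that set. The poll counts toward $\D(S\cup Z)$ exactly while its root reaches the new vertex. By Fact~\ref{f:reach} and Section~\ref{sec:polls}, a monitor costs $\tO(N/\epsilon^2)$ in expectation. The total is $\tO(N/\epsilon^8)$, and $O(K\log n)$ seed sets are drawn.

\emph{Quality.} Imagine that the samples of all scales are drawn in advance, and assume that Lemma~\ref{l:sample} holds for each. Lemma~\ref{l:descent}(a), Lemma~\ref{l:sample}(a) and~\eqref{eq:budget} show that after Step 1,
\[
U\ge(1-\epsilon)^2\OPT_t-\epsilon\Gamma.
\]
If $U<\Gamma/2$, this gives $\OPT_t\le\Gamma$. So the invariant $\OPT_t\le2\Gamma$ survives each halving. Consequently $\Gamma\ge k/2$ and the sizes stay at most $B$. If $U\ge\Gamma/2$, it gives $\OPT_s\le(1+5\epsilon)U$ for all $s\ge t$.

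A monitor is independent of the seed set that it tests. By Fact~\ref{f:chernoff}, w.h.p.\ every monitor satisfies~\eqref{eq:acc} at all times, both for its set $S\cup Z$ and for all single vertices. Assume this too. Each vertex then lies in at most $9L/\epsilon^2$ monitor sets, which gives the volume bound. Also, the left side of~\eqref{eq:test} is within $2\epsilon U$ of $I_s(S\cup Z)$. Whenever the test passes at a time $s$,
\[
I_s(S\cup Z)\ge(\alpha-14\epsilon)U\ge(\alpha-18\epsilon)\OPT_s.
\]

\emph{Number of rounds.} Consider a round that reaches Step 3 at time $t$. Condition on the past and on all labels of the current sample. Let $t'\ge t$ be the last time of the stream with
\[
\Phi_{A(t')}(z)\ge(1-\rho)\Phi_{A(t)}(z).
\]
The stream is oblivious, so $t'$ is determined before $S$ is drawn. Lemma~\ref{l:robust}, Fact~\ref{f:round} and $x(V)\le e^\epsilon\kappa$ give
\[
E[f_{t'}(S)]\ge\alpha e^{-\epsilon}(1-8\epsilon)U\ge(\alpha-6\epsilon)U.
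\]
Also $f_{t'}(S)\le f_t(S)\le U$. Hence $f_{t'}(S)\ge(\alpha-7\epsilon)U$ with conditional probability at least $\epsilon$. Call the round \emph{lucky} in that case. This probability bound does not use the accuracy assumptions above.

Under those assumptions, Lemma~\ref{l:sample}(b) and $\Gamma\le2U$ show that a lucky round has $I_s(S\cup Z)\ge(\alpha-10\epsilon)U$ for all $s\in[t,t']$. It therefore passes~\eqref{eq:test} throughout $[t,t']$. Either it is the last round, or the next round begins with a signal that is smaller by a factor $1-\rho$. So one scale has at most $L/\rho+1$ lucky rounds.

On the other hand, the probability that a scale has $K$ rounds of which fewer than $8L/\rho$ are lucky is at most $\Pr\{\mathrm{Bin}(K,\epsilon)<8L/\rho\}\le e^{-L}$. So w.h.p.\ the limit $K$ is never reached.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{l:drift}.}
Let $d_v$ be the total ignored amount on the in-edges of $v$, so that $d(V)\le\beta$. We first show that the live in-edges of $v$ in the two networks can be coupled to differ with probability at most $d_v$.

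An increase or decrease moves probability mass from one outcome to another. Under IC these are the two states of an edge. Under LT they are one in-edge and the choice of no edge. Suppose that the copy applies an update but falls short of its amount by $c\ge0$. If $c=0$, the difference of the two distributions is unchanged. If $c>0$, the copy has exhausted the source outcome. The absolute difference at that outcome then falls by $c$, and the one at the target outcome rises by at most $c$. So an applied update does not increase the total variation distance, while an ignored update increases it by at most its amount. Under IC we sum over the in-edges of $v$. This gives the coupling, which we use independently at all vertices.

Let $R$ and $R'$ be the RR sets of a common uniform root in the true network and in the copy. List $R'$ in breadth-first order, exposing the live in-edges of a vertex in both networks when it is scanned. Let $P$ be the longest prefix of the list with $d(P)\le\epsilon$. Whether a vertex belongs to $P$ is known before its in-edges are exposed. The probability that the networks differ at some vertex of $P$ is therefore at most
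\[
E[d(P)]\le\epsilon\,E[\min\{1,d(R')/\epsilon\}]\le\frac{\epsilon\,\OPT'(k)}{\alpha n}.
\]
The last step is Fact~\ref{f:round} with $x=d/\epsilon$, for which $x(V)\le k$.

Suppose that the networks agree on $P$. If $P=R'$, then $R=R'$. Otherwise let $P^+$ be $P$ together with the next vertex of the list. Then $P^+\subseteq R\cap R'$, so if $Y$ meets $P^+$, both RR sets meet $S\cup Y$ for every $S$. Hence
\[
|I(S\cup Y)-I'(S\cup Y)|\le\frac{\epsilon}{\alpha}\OPT'(k)+n\,\xi(Y),
\]
where $\xi(Y)=\Pr\{P\ne R',\ P^+\cap Y=\emptyset\mid Y\}$.

If $h=0$, then $\beta<\epsilon$, so $P=R'$ always and $\xi=0$. Otherwise $h\ge\epsilon k/2$. Since $d(P^+)>\epsilon$ and the poll is independent of $Y$, we get $E[\xi(Y)]\le\exp(-h\epsilon/\beta)\le e^{-L}$. By Markov's inequality, $\xi(Y)\le\epsilon/n$ w.h.p. The lemma follows because $\OPT'(k)\ge1$ and $1/\alpha+1\le3$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:main}.}
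First let $\epsilon\le1/100$. The epochs and the copies are determined by the stream alone. Each copy therefore sees an oblivious short monotone stream.

Fix a time and the copy used for the answer, and write $O'=\OPT'(k)$. The reported set has at most $(k-h)+h=k$ vertices. By Theorems~\ref{th:inc} and~\ref{th:dec} and by~\eqref{eq:budget}, w.h.p.
\[
I'(S)\ge\Lambda\ge(\alpha-19\epsilon)O'.
\]
In particular $3O'\le7\Lambda$. Lemma~\ref{l:drift} now gives
\[
I(S\cup Y)\ge\Lambda-3\epsilon O'\ge(1-7\epsilon)\Lambda.
\]
Applied to an optimal seed set of the true network, it also gives
\[
\OPT(k)\le\OPT'(k+h)+3\epsilon O'\le(1+4\epsilon)O'.
\]
Together these yield $(1-7\epsilon)\Lambda\ge(\alpha-26\epsilon)\OPT(k)$. Running the algorithm with $\epsilon/50$ in place of $\epsilon$ gives the stated guarantee.

Consider an epoch that ends because both copies have expired. Counting its last update, it contributes more than $\beta$ to each of $\Delta_+$ and $\Delta_-$. The number of epochs is thus at most
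\[
1+T/N+\min\{\Delta_+,\Delta_-\}/\beta.
\]
Each costs $\tO(N/\epsilon^8)$ in expectation, which gives~\eqref{eq:main}.\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{c:all}.}
Run Theorem~\ref{th:main} with accuracy $\epsilon/2$ for each budget $\lceil k_{min}(1+\epsilon/2)^j\rceil\le n$, $j\ge0$. Answer a query $k$ from the largest such budget not exceeding $k$. That budget is at least $k/(1+\epsilon/2)$, so~\eqref{eq:budget} gives the approximation ratio.\qed

\end{document}
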